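# COORDINATED MOTIONS OF WELL-SPACED AGENTS ON A PLANE WITH AN ENERGY GUARANTEE FOR EVERY AGENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy cost of conflict avoidance for $n$ agents that move in an obstacle-free plane during a common time interval and must stay at least $R$ apart. Speeds and turns are unrestricted. Suppose that the starting positions are at least $\lambda R$ apart, and that the destinations are too. For every $\lambda>2$ we construct a conflict-free maneuver in which each agent spends at most $\kappa(\lambda)$ times the energy it would need if it were alone. The factor $\kappa(\lambda)$ depends neither on $n$ nor on the positions, and it tends to $1$ as $\lambda\to\infty$. A single maneuver therefore solves the weighted minimum energy problem to within $\kappa(\lambda)$ for all priorities at once. The bound on individual energies fails for every $\lambda<2$, and its analogue for peak speeds fails for every $\lambda$. For equal priorities, the least total energy is within a factor depending only on $\lambda$ of the unconstrained minimum whenever $\lambda>1$, and this fails for $\lambda=1$. The proofs are constructive, but the constants are large.

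**Key words.** cooperative motion planning, conflict resolution, priorities, approximation guarantees, multiscale routing.

**AMS subject classifications.** 93C85, 68U05, 68W25.

**1. Introduction.** This paper asks how much energy agents on a plane must spend to keep out of each other's way. Each agent has a starting position and a destination, all agents share one time interval, and a *conflict* occurs when two of them come closer than $R$. The cost of a joint maneuver is the sum of the energies of the agents, weighted by their priorities. An agent that is alone flies straight at constant speed. We want to know how far above this free-flight cost the best conflict-free maneuver can be when the number of agents is unlimited. Precise statements are given in Section 2.

The optimization problem was posed in this form by Hu, Prandini, and Sastry [9], with air traffic control as a main application (see also [7, 14]). They classified maneuvers by pure braids, solved the two-agent case, and proposed convex optimization within each homotopy type. For many agents they select the type by a randomized algorithm, and they note that its performance is hard to assess [9, Remark 7]. For a related energy based on accelerations, recent work solves the two-agent case [11] and gives a numerical method for very large fleets [12].

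Guarantees for many agents are known for other formulations. If the destinations may be reassigned, straight flights are conflict-free under a spacing assumption [18]. For labeled disks, the closest earlier result is that of Demaine, Fekete, Keldenich, Meijer, and Scheffer [4]: sufficiently separated disks of bounded speed can be reconfigured in a time proportional to the *longest* individual trip. Smaller constants are known for random instances on grids [8], and the total path length is treated in [1, 6]. These results do not control the energy, because they allow an agent with a short trip to move as fast as one with a long trip. A related question arises for incompressible fluids. Shnirelman bounded the kinetic energy needed to realize a volume-preserving map, in dimension at least three, by a power of its mean square displacement [17], and discrete versions are studied in [16].

We prove three things. If the starting positions are $\lambda R$ apart and so are the destinations, with $\lambda>2$, then *every* agent can be kept within a constant factor of *its own* free-flight energy. This factor tends to $1$ as $\lambda$ grows, uniformly in the number of agents. For equal priorities, a constant factor for the total energy needs only $\lambda>1$, which is a Shnirelman-type inequality for hard disks with exponent one. Neither of the thresholds $2$ and $1$ can be lowered. To our knowledge, no approximation factor independent of $n$ was known for this problem, even for equal priorities.

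The difficulty is that trips of many different lengths must take place together. Serving the length scales in turn multiplies the energy by their number. Serving them together at their natural speeds is impossible in general (Proposition 2.4). Our approach lets long-distance traffic double its speed, and halve its density, for each layer of shorter traffic it has to cross. Places with many layers are so rare that this costs almost nothing. The damping is modeled on P. W. Jones's construction of bounded solutions of the $\bar\partial$ equation with Carleson data [10]. Other borrowed tools are credited where they are used.

Section 2 states the results and gives the examples that limit them. Section 3 constructs maneuvers in which only boundedly many agents are ever close together. Section 4 makes them conflict-free when $\lambda$ is large, and Section 5 lowers $\lambda$ to the two thresholds. Section 6 lists open questions.

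**2. The cost of conflict avoidance.**

**2.1. Statement of the problem.** We normalize the time interval to $[0,1]$. An *encounter* consists of starting positions $\mathbf a=(a_1,\dots,a_n)$ and destinations $\mathbf b=(b_1,\dots,b_n)$ in $\mathbb R^2$. A *maneuver* is a family of continuous, piecewise $C^2$ paths $\alpha_i:[0,1]\to\mathbb R^2$ from $a_i$ to $b_i$.

A family of points is *$r$-separated* if any two members are at distance at least $r$. A maneuver is *conflict-free* if the positions are $R$-separated at every time. The encounter is *$\lambda$-spaced* if $\mathbf a$ and $\mathbf b$ are each $\lambda R$-separated. Nothing is assumed about the distances between starting positions and destinations.

Put $d_i=\|b_i-a_i\|$. Omitting the customary factor $1/2$, the *energy* of agent $i$ is
$$
J(\alpha_i)=\int_0^1\|\dot\alpha_i\|^2\,dt=d_i^2+\int_0^1\|\dot\alpha_i-(b_i-a_i)\|^2\,dt. \tag{2.1}
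$$
Compressing a path into a time interval of length $\tau$ divides its energy by $\tau$. Given priorities $\mu_i>0$, the problem of [9] is to minimize $J_\mu(\alpha)=\sum_i\mu_iJ(\alpha_i)$ over conflict-free maneuvers. By (2.1), its value $J_\mu^*$ is at least $\sum_i\mu_id_i^2$.

Unless stated otherwise, $C$ and $c$ denote positive absolute constants that may change from line to line.

**2.2. Main results.**

**THEOREM 2.1** (Guarantee for every agent). *For each $\lambda>2$ there is a finite $\kappa(\lambda)$ such that every $\lambda$-spaced encounter, with any number of agents, has a conflict-free maneuver satisfying*
$$
J(\alpha_i)\le\kappa(\lambda)\,d_i^2,\qquad i=1,\dots,n. \tag{2.2}
$$
*For $\lambda\ge3$ one can take $\kappa(\lambda)=1+C\lambda^{-1/56}$.*

**COROLLARY 2.2** (All priorities at once). *The maneuver of Theorem 2.1 satisfies $J_\mu(\alpha)\le\kappa(\lambda)J^*_\mu$ for every $\mu$. Moreover, agent $i$ is always within $\frac12\sqrt{\kappa(\lambda)-1}\,d_i$ of its free-flight position.*

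*Proof.* The first claim follows from (2.2) and the lower bound on $J_\mu^*$. The deviation $e(t)$ from free flight vanishes at $t=0,1$, so the last integral in (2.1) is at least $\|e(t)\|^2/(t(1-t))\ge4\|e(t)\|^2$. $\square$

In particular, one homotopy type, chosen without knowledge of the priorities, is within the factor $\kappa(\lambda)$ of the best type for all of them.

**THEOREM 2.3** (Equal priorities). *For each $\lambda>1$ there is a finite $\kappa'(\lambda)$ such that every $\lambda$-spaced encounter has a conflict-free maneuver satisfying*
$$
\sum_iJ(\alpha_i)\le\kappa'(\lambda)\sum_id_i^2.
$$
*No such constant exists for $\lambda=1$.*

**2.3. Limits of the guarantee.**

EXAMPLE 1. Let $1\le\lambda<2$. Place agents with $a_i=b_i$ at the vertices of a regular $24$-gon of side $\lambda R$, and let one more agent go from the center to a distant point. When it crosses the polygon, it is within $\lambda R/2$ of a vertex. The agent of that vertex must then be at least $(1-\lambda/2)R$ away from it. So (2.2) fails for every $\kappa$. Also, $J_\mu^*/\sum_i\mu_id_i^2$ tends to infinity as the priority of the moving agent tends to zero.

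EXAMPLE 2. Let two agents at distance $\lambda R$ exchange places. Their relative position is reversed, so at some time it is perpendicular to its initial value, and it then has norm at least $R$. It therefore travels at least $2R\sqrt{\lambda^2+1}$, and one of the agents travels at least half of this. Hence $\kappa(\lambda)\ge1+\lambda^{-2}$.

The next result shows that the agents in Theorem 2.1 cannot all keep to a constant multiple of their free-flight speeds.

**PROPOSITION 2.4** (Peak speeds). *Let $R=1$, $\lambda\ge1$, and $m\ge2$. For integers $1\le x\le m^2$ and $1\le y\le m$, let an agent go from $(\lambda x,\lambda y)$ to $(\lambda x,-\lambda y)$, so that $n=m^3$. If a conflict-free maneuver satisfies $\|\dot\alpha_i\|\le Vd_i$ for all agents at all times, then $V\ge c\lambda^{-2}\log n$.*

*Proof.* We may assume $V\le m$, so each agent stays within $2\lambda m^2$ of its start. The agents in the strip $\mathbb R\times[-1,1]$ then lie in a rectangle of length $5\lambda m^2$, which holds at most $C\lambda m^2$ of them at a time. An agent from row $y$ spends time at least $1/(\lambda yV)$ in the strip. Integrating over time gives $m^2\sum_{y\le m}1/(\lambda yV)\le C\lambda m^2$. $\square$

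**3. Maneuvers with bounded congestion.** We first replace the separation constraint by a weaker one. In Sections 3 and 4, $\varepsilon\le1/16$ is a negative power of $2$.

**DEFINITION 3.1** (Relaxed maneuver). *A relaxed maneuver is one in which each path consists of finitely many legs, each being either a wait or a motion at constant velocity over a distance of at least $1$. Its congestion is the largest number of agents in a closed unit disk at one time.*

If the agents are divided into groups that move simultaneously and ignore one another, the congestion is at most the sum of the congestions of the groups. The central case is that of horizontal trips.

**PROPOSITION 3.2** (Motion along rows). *Suppose that $a_i,b_i\in\mathbb Z^2$ and $b_i=a_i+(d_i,0)$. Suppose also that each lattice point is the start of at most $M_0$ agents and the destination of at most $M_0$ agents. Then there is a relaxed maneuver $\beta$ with congestion at most $CM_0^2\varepsilon^{-10}$ and $J(\beta_i)\le(1+C\varepsilon)d_i^2$ for all $i$.*

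The proof occupies Sections 3.1–3.5. A *dyadic interval* is a set $\{j2^k,\dots,(j+1)2^k-1\}$ of integers, and a *dyadic square* is a product of two dyadic intervals of equal length. We write $|X|$ for the number of points in $X$.

**3.1. Reduction to a regular group.** Put $2^{k_0}=64/\varepsilon$ and $K=512/\varepsilon^2$. Agents with $d_i<2^{10k_0}$ fly straight, which contributes at most $CM_0\varepsilon^{-10}$ to the congestion.

For each remaining agent, let $L$ be the power of $2$ with $4d_i\le L<8d_i$. We use the familiar one-third shift of the dyadic grid. Choose an integer $u$ with $3u\equiv-1$ modulo the largest such $L$. Modulo each $L$, the residue of $u$ is $(L-1)/3$ or $(2L-1)/3$. The cuts between consecutive dyadic intervals of length $L$ lie at half-integers, and they are at distance at least $(L-1)/3\ge d_i$ from their translates by $u$. Hence the abscissas of the trip lie in one dyadic interval of length $L$, or in the translate of one by $u$.

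Number the agents that share a start, and separately those that share a destination. Group the agents according to

- these two numbers;
- whether the translate is used;
- $\log_2L$ modulo $10$;
- the integer $\lceil d_i/(\varepsilon L)\rceil$;
- the abscissa of $a_i$ modulo $K$.

There are at most $CM_0^2\varepsilon^{-3}$ groups, so it suffices to achieve congestion $C$ for one group.

After a translation, a group has the following form. Its starts are distinct and its destinations are distinct. There are fixed $\nu\in\{0,\dots,9\}$ and $\gamma\in(1/8,1/4]$. Each agent has a *level* $k\ge k_0$ such that
$$
(\gamma-\varepsilon)L_k<d_i\le\gamma L_k,\qquad L_k=2^{10k+\nu}, \tag{3.1}
$$
and the abscissas of its trip lie in one dyadic interval of length $L_k$.

Put $h_k=4^k$, so that
$$
L_k\ge h_k^5,\qquad h_k\ge h_{k_0}=(64/\varepsilon)^2,\qquad 5h_k\le\varepsilon L_k. \tag{3.2}
$$
A *box* of level $k$ is the product of a horizontal dyadic interval of length $L_k$ and a vertical one of length $h_k$. Two boxes are either nested or disjoint. An agent of level $k$ *belongs to* the box of level $k$ that contains its trip.

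Let $m_B$ be the number of agents that belong to $B$, and discard the boxes with $m_B=0$. Since the abscissas of the starts are congruent modulo $K$,
$$
\sum_{B'\subseteq B}m_{B'}\le|B|/K. \tag{3.3}
$$

**3.2. Highways.** For a box $B$ of level $k$, let $w_B$ be the least power of $2$ with
$$
w_B\ge2^k,\qquad w_B\ge\frac{8m_B}{\varepsilon L_k}. \tag{3.4}
$$
By (3.3), $w_B\le h_k$. Divide $B$ into horizontal strips of $w_B$ consecutive rows. One of them will be the *highway* $H_B$.

However the highways are chosen, $|H_B|\le2^{-k}|B|+16m_B/\varepsilon$. Boxes of one level are disjoint, so (3.3) gives
$$
\sum_{B'\subseteq B}|H_{B'}|\le\Big(2^{1-k_0}+\frac{16}{\varepsilon K}\Big)|B|=\frac{\varepsilon}{16}|B|. \tag{3.5}
$$
For $p\in B$, let $N_B(p)$ be the number of boxes $B'\subsetneq B$ with $p\in H_{B'}$.

**LEMMA 3.3.** *The highways can be chosen so that, for every box $B$,*
$$
\sum_{p\in H_B}\big(8^{N_B(p)}-1\big)\le\varepsilon|H_B|. \tag{3.6}
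$$

*Proof.* Choose them in order of increasing level. The highways through a point $p$ belong to a chain $B_1\subsetneq B_2\subsetneq\cdots$, and $N_{B_j}(p)=j-1$. By the geometric sum, the induction hypothesis, and (3.5),
$$
\sum_{p\in B}\big(8^{N_B(p)}-1\big)=7\sum_{B'\subsetneq B}\ \sum_{p\in H_{B'}}8^{N_{B'}(p)}\le14\sum_{B'\subsetneq B}|H_{B'}|\le\varepsilon|B|.
$$
So one of the strips of $B$ satisfies (3.6). $\square$

**3.3. Tiles.** We next divide each highway into squares. An agent will cross one square per time step, so large squares are places of high speed and low density.

**LEMMA 3.4.** *A highway $H_B$ of level $k$ can be partitioned into dyadic squares $T$, called tiles, whose sides $s_T$ have the following properties.*

1. *If $p\in T$, then $s_T\ge2^{N_B(p)}$.*
2. *The sides of adjacent tiles differ by a factor of at most $2$.*
3. *At least half of the rows of $H_B$ are good, in the sense that the tiles of side at least $2$ that meet the row satisfy $\sum s_T^2\le C\varepsilon L_k$.*

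*Proof.* Write $N=N_B$. Since $N\le k$, we have $2^N\le w_B$. On $H_B$ define
$$
f(p)=\max_{q\in H_B}\Big(2^{N(q)}-\tfrac12\|p-q\|_\infty\Big).
$$
Call a dyadic square in $H_B$ *admissible* if its side is at most the maximum of $f$ over it. The tiles are the maximal admissible squares. The dyadic square of side $2^{N(p)}$ containing $p$ is admissible, so the tiles partition $H_B$ and property 1 holds.

A tile $T$ contains a point where $f\ge s_T$. Since $f$ is $\frac12$-Lipschitz in the maximum norm, $f\ge s_T/2$ at each point of $H_B$ adjacent to $T$. This gives property 2.

If $s_T\ge2$, there are $p\in T$ and $q\in H_B$ with $2^{N(q)}-\frac12\|p-q\|_\infty\ge s_T$. Charge $T$ to $q$. Then $N(q)\ge1$, $s_T\le2^{N(q)}$, and $T$ lies within $2\cdot2^{N(q)}$ of $q$ in the maximum norm. The tiles are disjoint, so those charged to $q$ satisfy $\sum s_T^3\le C(8^{N(q)}-1)$. By (3.6),
$$
\sum_{s_T\ge2}s_T^3\le C\varepsilon L_kw_B.
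$$
A tile meets $s_T$ rows, so property 3 follows by averaging over the $w_B$ rows. $\square$

By property 1, the tiles of all the highways together satisfy
$$
\sum_{T\ni p}\frac1{s_T}\le2\qquad\text{for every }p\in\mathbb Z^2. \tag{3.7}
$$

**3.4. Posts, links, and ramps.** Inequality (3.7) bounds an average density. To bound the actual congestion, we confine the traffic of each tile to a few lattice segments. The next lemma combines balanced colorings of intervals [3] with rounding by repeated halving, as in [15].

**LEMMA 3.5.** *Consider finitely many rectangles $I_j\times Y_j\subset\mathbb Z^2$, where $I_j$ is an interval and $Y_j$ is a dyadic interval. One can choose $y_j\in Y_j$ so that each lattice point $p$ lies on at most*
$$
1+\sum_{j:\ p\in I_j\times Y_j}\frac1{|Y_j|}
$$
*of the segments $I_j\times\{y_j\}$.*

*Proof.* We first show that a finite family of integer intervals can be colored with two colors so that, at each integer, the two counts differ by at most $1$. Replace the intervals by real intervals that contain the same integers and have distinct noninteger endpoints. Sort the endpoints, and add auxiliary intervals joining the first to the second, the third to the fourth, and so on. All the intervals together form closed walks on the line. Color each interval by the direction in which it is traversed. Each integer is crossed equally often in both directions, and at most once by an auxiliary interval. This proves the claim.

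Now assign each index $j$ to $Y_j$, and treat the dyadic intervals $Y$ with $|Y|\ge2$ from the longest to the shortest. Color the intervals $I_j$ of the indices assigned to $Y$ as above, and pass the two color classes to the two halves of $Y$.

Fix $x$, and count only the indices with $x\in I_j$. Let $n_Y$ count those ever assigned to $Y$, and let $n^0_Y$ count those with $Y_j=Y$. If $Y'$ is a half of $Y$, then
$$
n_{Y'}-1\le n^0_{Y'}+\tfrac12(n_Y-1).
$$
Iterating gives $n_{\{y\}}\le1+\sum_{Y\ni y}n^0_Y/|Y|$. $\square$

We use three kinds of segments.

*Ramps.* The *center* of a dyadic square of side $2^j\ge2$ is its lower left corner plus $(2^{j-1},2^{j-1})$. A square of side $1$ is its own center. The *ramp* of a square $Q$ of side $2^j\ge2$ consists of the points of $Q$ that lie in the column of its center, or in the row of the center of one of its four children.

The abscissa of the center is an odd multiple of $2^{j-1}$. For $j\ge2$, the ordinates of the children's centers are odd multiples of $2^{j-2}$. So each lattice point lies on at most three ramps.

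*Posts.* Each tile $T$ receives one of its columns as its *post*, with abscissa $x_T$. A tile of a level $k$ highway lies in one dyadic square of side $h_k$. If the tile meets the central column of that square, we take this column. A given column is central in this sense for at most one level.

For all the other tiles, apply Lemma 3.5 with the coordinates exchanged. By (3.7), each lattice point lies on at most four posts in total.

*Links.* Let $T,T'$ be horizontally adjacent tiles of one highway. Their common rows form a dyadic interval. Consider the rectangle formed by the points of $T\cup T'$ in these rows.

Within one highway, a point of $T$ lies in at most two such rectangles, each of height at least $s_T/2$. Apply Lemma 3.5 to the rectangles of all the highways. It selects a row of each rectangle, which we call the *link* of the pair. By (3.7), each lattice point lies on at most nine links.

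**3.5. Routes and timetable.** Agents of level $k$ measure time in *ticks* of length
$$
\eta_k=\frac1{(\gamma+3\varepsilon)L_k},\qquad\text{so that}\qquad \frac1{L_k}\le\eta_k\le\frac8{L_k}.
$$
Let agent $i$ have level $k$ and belong to $B$. Let $Q$ and $Q'$ be the dyadic squares of side $h_k$ that contain $a_i$ and $b_i$. The motion of the agent is determined by a good row $y$ of $H_B$ and an integer $t$ with $\varepsilon L_k\le t<2\varepsilon L_k$. It has three parts.

*Approach.* The agent uses in turn the ramps of the dyadic squares of sides $2,4,\dots,h_k$ that contain $a_i$. On each ramp it moves horizontally from the center of the child to the central column, and then vertically to the center. On the last ramp it moves vertically to row $y$ instead.

It makes one unit step per tick. This takes at most $2^{j+1}$ ticks on the ramp of a square of side $2^j$, and at most $4h_k$ ticks in all. The agent waits at $a_i$ just long enough to finish the approach at tick $t$. It is then on the post of a tile.

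*Ride.* In each following tick, the agent passes from $(x_T,y)$ to $(x_{T'},y)$, where $T'$ is the next tile in row $y$. It moves along the post of $T$ to the link, along the link, and along the post of $T'$ back to row $y$.

If both tiles have side $1$, this is a single unit step, made at speed $1/\eta_k$. Otherwise put $s=\max(s_T,s_{T'})$. The route has length at most $4s$. The agent covers it at speed $4s/\eta_k$ and waits for the rest of the tick. The ride ends on the central column of $Q'$.

*Exit.* The agent at once follows the approach route of $b_i$ backward, one step per tick, and then waits at $b_i$.

The ride takes at most $d_i+h_k$ ticks. By (3.1) and (3.2), the agent arrives by tick $(\gamma+3\varepsilon)L_k$, that is, by time $1$.

Number the tiles of row $y$ from left to right. During a ride, the number of the current tile minus the number of the current tick is constant. We call this constant the *seat* of the agent.

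ALGORITHM 1. Take the agents in any order. For each one, choose $(y,t)$ so that

1. it never uses a ramp while an earlier agent is using that ramp;
2. no earlier agent of its box has the same row and the same seat.

**LEMMA 3.6.** *Algorithm 1 always has an admissible choice.*

*Proof.* Consider the ramp of a square of side $2^j$. It is used only by agents that start or end in the square, so it is used at most $2\cdot4^j$ times. Each user has a level $k'$ with $h_{k'}\ge2^j$. By (3.2), each use lasts at most
$$
2^{j+1}\eta_{k'}\le16\cdot2^jh_{k'}^{-5}\le\tau_j,\qquad\tau_j=16\cdot2^{-3j}/h_{k_0}.
$$

Fix a good row for the current agent, of level $k$. Changing $t$ shifts all its ramp uses by the same multiple of $\eta_k$. For each relevant $j$ it makes two uses, and $\eta_k\le\tau_j$. An overlap between one of these uses and one earlier use excludes at most $3\tau_j/\eta_k$ values of $t$. So condition 1 excludes at most
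$$
\sum_{j\ge1}2\cdot(2\cdot4^j)\cdot\frac{3\tau_j}{\eta_k}\le\frac{192L_k}{h_{k_0}}\le\frac{\varepsilon L_k}{2}
$$
values of $t$.

There are at least $w_B/2$ good rows. By (3.4), at least $\varepsilon L_kw_B/4\ge2m_B$ pairs $(y,t)$ satisfy condition 1. Each earlier agent of the box excludes at most one of them through condition 2. $\square$

*Proof of Proposition 3.2.* We check the maneuver given by Algorithm 1 for one group.

An agent makes at most $d_i+9h_k$ unit steps at speed $1/\eta_k$, each of energy $1/\eta_k$. Any other tick of its ride costs at most $16s^2/\eta_k$, where $s\ge2$ is the side of one of the two tiles involved. Each tile is involved in at most two ticks of the ride. Since the row is good, (3.1) and (3.2) give
$$
J(\beta_i)\le\frac{d_i+9h_k+C\varepsilon L_k}{\eta_k}\le(1+C\varepsilon)d_i^2.
$$

Now fix a time and a unit disk. Boundedly many agents in the disk are waiting at their starts or destinations. Boundedly many ramps pass near the disk, and each has at most one user.

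It remains to count the riders. The riders passing from a given tile $T$ to a given tile $T'$ have distinct rows, start at the same time, and have the same speed. Classify them according to whether their row is above the link. Classify them further according to whether they are on the first post, on the link, moving on the second post, or waiting after arrival. Within each of these eight classes the positions are $1$-separated. So one pair of tiles contributes boundedly many riders to the disk.

Finally, boundedly many posts and links pass near the disk, and a tile has at most four horizontal neighbors. Hence the congestion of the group is at most $C$. $\square$

**3.6. Arbitrary directions.** We use the three-phase routing that is standard on grids [2], with the turning points chosen at each agent's own scale.

**PROPOSITION 3.7.** *If $\mathbf a$ and $\mathbf b$ are $1$-separated and all $d_i\ge1$, there is a relaxed maneuver $\beta$ with congestion at most $C\varepsilon^{-11}$ and $J(\beta_i)\le(1+C\varepsilon)d_i^2$ for all $i$.*

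*Proof.* Agents with $d_i\le1/\varepsilon$ fly straight, with congestion at most $C\varepsilon^{-2}$. Divide the others by direction into at most $C/\varepsilon$ groups. After a rotation that depends on the group, the ordinates of $a_i$ and $b_i$ differ by at most $\varepsilon d_i$. Consider one group.

Choose lattice points $(x_i,y_i)$ and $(x_i',y_i')$ at distance between $1$ and $3$ from $a_i$ and $b_i$, respectively. Each lattice point is chosen at most $49$ times in each role. Put $e_i=\lceil7\varepsilon d_i\rceil$, so that $|y_i-y_i'|\le e_i$.

In order of increasing $e_i$, we choose integers $z_i$ with $|z_i-y_i|\le e_i$. Let $z$ be one of the $2e_i+1$ candidates, and let $j$ be an earlier agent.

- If $(x_j,z_j)=(x_i,z)$, then $x_j=x_i$ and $|y_j-y_i|\le2e_i$.
- If $(x'_j,z_j)=(x'_i,z)$, then $x'_j=x'_i$ and $|y'_j-y_i|\le3e_i$.

Over all candidates there are thus at most $49(10e_i+2)$ coincidences. Take $z_i$ to be a candidate with at most $245$ of them. Each lattice point then occurs at most $246$ times among the points $(x_i,z_i)$, and likewise among the points $(x'_i,z_i)$.

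Move the agents through
$$
a_i\to(x_i,y_i)\to(x_i,z_i)\to(x_i',z_i)\to(x_i',y_i')\to b_i
$$
in five stages of durations $\varepsilon,\varepsilon,1-4\varepsilon,\varepsilon,\varepsilon$. The first and last stages are straight flights. For the other three, apply Proposition 3.2 with $M_0=246$, separately for each of the two senses of motion.

The displacement in the middle stage is at most $d_i+6\le(1+6\varepsilon)d_i$. In each other stage it is at most $C\varepsilon d_i$, which costs energy at most $C\varepsilon d_i^2$. Adding the congestions of the groups completes the proof. $\square$

**4. Conflict-free maneuvers for large spacing.** We now remove the remaining conflicts by small perturbations. A slow agent cannot afford to dodge a fast one, so fast legs will avoid slow legs. This is prioritized planning in the sense of [5], applied to single legs instead of agents.

**PROPOSITION 4.1** (Removal of conflicts). *Suppose that $\mathbf a$ and $\mathbf b$ are $10$-separated, and that the agents with $d_i\ge1$ have a relaxed maneuver $\beta$ of congestion at most $M$, where $M\ge1$. Then all the agents have a piecewise linear maneuver $\alpha$ that is $c\varepsilon^{12}M^{-4}$-separated at all times. It satisfies $J(\alpha_i)=d_i^2$ if $d_i<1$, and $J(\alpha_i)\le(1+C\varepsilon)J(\beta_i)$ otherwise.*

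*Proof.* Agents with $d_i<1$, called *short*, fly straight at constant speed. Their segments are at least $8$ apart.

Compress $\beta$ into $[\varepsilon,1-\varepsilon]$, and extend it by waits to $[0,1]$. Subdivide its nonstationary legs into *moves* of length between $1$ and $2$. The points at which the moves begin and end are the *stops*. Put
$$
\rho=c_1\varepsilon M^{-1/2},\qquad r=c_2\varepsilon^2\rho^3,\qquad\sigma=c_3\varepsilon^2r^2/M,
$$
where $c_1,c_2,c_3$ are sufficiently small absolute constants. Then $\sigma=c\varepsilon^{12}M^{-4}$.

*Stops.* A *slot* is a point of $\rho\mathbb Z^2$ at distance at least $\rho$ from the segments of all short agents. Every disk of radius $\varepsilon$ contains at least $(\varepsilon/\rho)^2$ slots.

For each stop we reserve a slot within $\varepsilon$ of it. The reservation covers the closed time interval from the beginning of the preceding move to the end of the following move. The first reservation of an agent begins at time $0$, and its last one ends at time $1$. Throughout a reservation, the agent's position under $\beta$ is within $2$ of the stop. An agent holds at most three reservations at a time.

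Assign the slots in the order in which the reservations begin. When a reservation begins, at most $CM$ of the candidate slots are taken. We can therefore give different slots to any two reservations that overlap in time. In the new maneuver, agents wait at their slots instead of their stops.

*Moves.* Treat the moves in order of nonincreasing duration. Let the current move take place during $[t_0,t_1]$, between stops with slots $u$ and $v$. Replace it by two legs of equal duration, from $u$ to a waypoint $z$ and from $z$ to $v$. We choose $z$ within $\varepsilon$ of $(u+v)/2$ so that

1. both legs stay at least $r$ away from every slot other than $u$ and $v$;
2. at each time, the agent is at least $\sigma$ away from the short agents, and from every other agent that is performing a move already treated.

We show that each condition excludes a set of waypoints of area less than $\varepsilon^2$. Since the available area is $\pi\varepsilon^2$, a choice then exists. By symmetry it suffices to consider the first leg, for which $\|z-u\|\le2$.

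For condition 1, at most $C\rho^{-2}$ slots are near enough to matter. Each is at least $\rho$ away from $u$, so it excludes a sector with apex $u$ and angle at most $Cr/\rho$. The excluded area is at most $Cr\rho^{-3}=Cc_2\varepsilon^2$.

For condition 2, the obstacles are the short agents and the treated moves of other agents that overlap $[t_0,t_1]$ and come within $4$ of $u$. A treated move lasts at least as long as the current one, so it is in progress at $t_0$ or at $t_1$. Hence there are at most $CM$ obstacles. By the reservation rule, $u$ is not an endpoint of any of these moves. So every obstacle stays at least $r$ away from $u$.

Parameterize the first leg by $\tau\in[0,1]$. An obstacle is then a curve $o(\tau)$, defined on a subinterval, with $\|o'\|\le C$ and $r\le\|o-u\|\le C$. Suppose that
$$
\|u+\tau(z-u)-o(\tau)\|<\sigma.
$$
Then $\tau\ge r/4$, and $z$ lies within $4\sigma/r$ of the curve $u+(o(\tau)-u)/\tau$. On $\tau\ge r/4$ this curve has length at most $C/r$. The area excluded by all the obstacles is therefore at most $CM\sigma/r^2=Cc_3\varepsilon^2$.

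*Conclusion.* During $[0,\varepsilon]$, each agent that is not short flies from $a_i$ to its first slot. During $[1-\varepsilon,1]$, it flies from its last slot to $b_i$. In these two intervals all agents are within $\varepsilon$ of a $10$-separated configuration.

At other times, waiting agents occupy distinct slots. They are protected from short agents by the definition of a slot, and from the other moving agents by condition 1. Condition 2 covers the remaining pairs.

The speed on each move grows by a factor of at most $1+4\varepsilon$. The two added legs cost at most $2\varepsilon\le2\varepsilon J(\beta_i)$. This proves the energy bound. $\square$

**COROLLARY 4.2.** *There is an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, every $\lambda$-spaced encounter has a piecewise linear conflict-free maneuver with*
$$
J(\alpha_i)\le(1+C\lambda^{-1/56})\,d_i^2\le2d_i^2\qquad\text{for all }i.
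$$

*Proof.* Choose the unit of length so that $\lambda R=10$. Propositions 3.7 and 4.1 give separation $c\varepsilon^{56}$ and energies at most $(1+C\varepsilon)d_i^2$. Take $\varepsilon$ to be the least power of $2$ with $c\varepsilon^{56}\ge10/\lambda$. $\square$

**5. Conflict-free maneuvers for small spacing.** When $\lambda$ is small, we move the agents in a bounded number of sparse batches. The agents at rest must then be arranged so that the others can pass among them.

**5.1. Passable configurations.** Let $R=1$, let $0<\delta\le1$, and let $\Lambda\ge20$ be an integer. Call a set $X$ *passable* if it is $1$-separated and is the union of a $(2+\delta)$-separated set and a $\Lambda$-separated set. Subsets of passable sets are passable. Let $F(X)$ be the set of points at distance at least $1$ from $X$.

**LEMMA 5.1.** *Let $X$ be passable. Every point of the plane is within $6$ of $F(X)$. Any $u,v\in F(X)$ are joined in $F(X)$ by a path of segments and circular arcs that has length at most $C(1+\|u-v\|)$ and stays within $6$ of the segment $[u,v]$.*

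*Proof.* Consider the union of the open unit disks centered at the points of $X$. Each component consists of one disk together with at most nine pairwise disjoint disks that meet it. It is therefore simply connected and has diameter at most $6$. Its boundary is connected, lies in $F(X)$, and consists of arcs of bounded total length. This gives the first claim.

For the second, follow $[u,v]$. On reaching a component, follow its boundary to the last point of the segment in its closure. At most $C(1+\|u-v\|)$ components are met. $\square$

**5.2. The guarantee for every agent.**

**PROPOSITION 5.2.** *Let $R=1$, and let $\mathbf a$ and $\mathbf b$ be $(2+3\delta)$-separated. There is a conflict-free maneuver, made of segments and circular arcs traversed at constant speeds, with $J(\alpha_i)\le C(\delta,\Lambda)d_i^2$ for all $i$. At every time, the positions form the union of one $(2+\delta)$-separated set and two $\Lambda$-separated sets.*

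*Proof.* In this proof, "bounded" means bounded in terms of $\delta$ and $\Lambda$. The maneuver has a bounded number of stages of equal duration.

First the agents with $d_i\le\delta$ fly straight to their destinations while the others wait. The positions remain $(2+\delta)$-separated. These agents never move again, and we denote the set of their destinations by $P$.

Call the other agents *travelers*, and let $S_a$ and $S_b$ be the sets of their starts and destinations. Both $P\cup S_a$ and $P\cup S_b$ are $(2+\delta)$-separated. Since $d_i>\delta$, a traveler can afford a motion of bounded length in every stage.

*Layouts.* Choose a multiple $W$ of $2\Lambda$ so large that
$$
q=\Big(\frac W{2\Lambda}-1\Big)^2\ge8W\Lambda\qquad\text{and}\qquad W\ge\lambda_0(\Lambda+28).
$$
Partition the plane into squares of side $W$, called *blocks*. The *core* of a block is the concentric square of side $W-2\Lambda$. Let $n_a(Q)$ and $n_b(Q)$ be the numbers of points of $S_a$ and $S_b$ in a block $Q$. Each is at most $W^2$. At most $4W\Lambda\le q/2$ points of either set lie in $Q$ outside its core.

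Divide the core into $q$ squares of side $2\Lambda$. Within distance $1$ of the center of each, choose a *spare position* at distance at least $1$ from $P\cup S_a$. This is possible because $P\cup S_a$ is $2$-separated.

The *$a$-layout* of $Q$ consists of these spare positions and the points of $S_a$ in the core. It has at least $n_a(Q)+q/2$ positions. Define the *$b$-layout* in the same way from $S_b$.

If one layout is chosen in each block, the union of these layouts with $P$ is passable. The union of $P\cup S_a$ with all the $a$-layouts is passable too, and likewise for $b$.

*Local operations.* When all agents occupy points of a passable set, Lemma 5.1 lets us transfer any one of them to a vacant point of that set while the others wait. We use three operations on a block.

1. *Entering the layout.* Transfer the travelers outside the core to spare positions.
2. *Changing the layout.* Transfer all the travelers of the block to vacant layout positions in the next $\lceil2W^2/q\rceil$ blocks to the right. Then bring them back into the other layout. This is possible if those blocks have at least $q/2$ vacancies each and the new layout is large enough.
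3. *Rearranging.* Put the travelers at prescribed positions of the layout one after another, first transferring any occupant of the required position to a vacancy.

Each operation consists of a bounded number of transfers within a bounded distance of its block. We can therefore color the blocks periodically, with a bounded number of colors, so that operations on blocks of one color take place at least $\Lambda$ apart. We treat the colors in turn, and the blocks of one color simultaneously.

Let the *working layout* of $Q$ be its $a$-layout if $n_a(Q)\ge n_b(Q)$, and its $b$-layout otherwise. It has at least $m(Q)+q/2$ positions, where $m(Q)=\max(n_a(Q),n_b(Q))$.

Operations 1 and 2 bring the travelers from their starts into the working layouts of their starting blocks. Between layout changes, every block has at least $q/2$ vacancies, as operation 2 requires. The same procedure can be started from the destinations, and we run that one backward at the end. In view of operation 3, it remains to bring each traveler to some position in the working layout of its destination block.

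*Exchange between blocks.* Form a directed multigraph on the blocks with $m(Q)>0$. It has one edge for each traveler, from its starting block to its destination block. Since $\sum_Q(m-n_a)=\sum_Q(m-n_b)$, we can add edges, representing fictitious travelers, so that each $Q$ has in-degree and out-degree $m(Q)$. Then add loops until all these degrees equal $W^2$.

By König's theorem on regular bipartite multigraphs [13], the edges split into $W^2$ classes, in each of which all in-degrees and out-degrees equal $1$. We use one round for each class. The *movers* of a round are the real travelers whose edges lie in the class and are not loops.

In a round, at most one mover leaves each block and at most one enters it. Between rounds, $Q$ holds exactly $m(Q)$ real or fictitious travelers. So its working layout has room for an arriving mover.

Fix a round, and let $X$ be the passable set of positions of the agents that do not move in it. The centers of the blocks are $W$-separated. Apply Corollary 4.2 with separation $\Lambda+28$ to trips between the centers of the movers' starting and destination blocks. This gives paths of energy at most $2(d_i+2W)^2$.

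Cut each of these paths into pieces of length between $1$ and $2$. Shift each endpoint of a piece by at most $6$ into $F(X)$. Join consecutive shifted points by Lemma 5.1, at constant speed and during the original time interval. A piece of duration $\tau$ had energy at least $1/\tau$ and now has energy at most $C/\tau$. Each position has changed by at most $14$, so the movers remain $\Lambda$-separated.

Finally, use Lemma 5.1 to connect each mover's layout position to the beginning of its path, and the end of its path to a vacant layout position. These connections stay within $6$ of the cores, so the movers are $\Lambda$-separated during them too.

Each traveler has spent at most a bounded multiple of $(d_i+1)^2$, and hence of $d_i^2$. Since the end of the first stage, the agents at rest have formed a passable set and the moving agents a $\Lambda$-separated set. $\square$

*Proof of Theorem 2.1.* Normalize $R=1$. For $\lambda>2$, apply Proposition 5.2 with $\delta=\min(1,(\lambda-2)/3)$ and $\Lambda=20$. The stated rate holds for $\lambda\ge\lambda_0$ by Corollary 4.2. After enlarging $C$, it holds for $3\le\lambda\le\lambda_0$ by the case $\lambda=3$. $\square$

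REMARK 1. Every choice in the construction is a greedy step, a graph coloring, or a finite search. In Proposition 4.1 it is enough to search a fine grid of waypoints, at the price of smaller constants. There are at most $n$ boxes, and the size of each is polynomial in the longest trip. For fixed $\lambda$, the number of operations on real numbers is therefore polynomial in $n$ and $\max_id_i/R$.

**5.3. Equal priorities.** When only the total energy matters, an agent may push its neighbors aside. We plan for half the required separation, and then expand the plane wherever agents come close.

*Proof of Theorem 2.3.* The case $\lambda=1$ is treated in Appendix A. For $\lambda>1$, normalize $R=2$, and put $\delta=\min(1,2(\lambda-1)/3)$ and $\eta=\delta/1000$. Choose an integer $\Lambda>12+6/\eta$.

The starts and the destinations are $(2+3\delta)$-separated, so Proposition 5.2 gives a maneuver $\alpha$ that is $1$-separated at all times. At each time, call the agents in its two $\Lambda$-separated sets *special*.

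Define a radial vector field by
$$
U(x)=\phi(\|x\|)\frac{x}{\|x\|},\qquad\phi(s)=\min\big(s,\ \max(0,\,3-\eta(s-3))\big).
$$
It is $1$-Lipschitz, equals $x$ for $\|x\|\le3$, and vanishes for $\|x\|\ge3+3/\eta$. Off two circles, its derivative is symmetric with eigenvalues $\phi'(s)\ge-\eta$ and $\phi(s)/s\ge0$.

Let $\theta_j(t)$ be $1$ if the distance from agent $j$ to its nearest neighbor is at most $2+\delta/2$. Let it be $0$ if that distance is at least $2+\delta$, and interpolate linearly in between. Put
$$
\Psi_t(x)=x+\sum_j\theta_j(t)\,U\big(x-\alpha_j(t)\big),\qquad\tilde\alpha_i(t)=\Psi_t\big(\alpha_i(t)\big).
$$
All $\theta_j$ vanish at $t=0,1$, so $\tilde\alpha$ has the required endpoints. Like $\alpha$, it is piecewise analytic.

If $\theta_j>0$, then agent $j$ is within $3$ of a special agent. At most two special agents lie within $6+3/\eta$ of a given point, and at most $49$ agents lie within $3$ of each. So at most $100$ terms of the sum contribute at any point. Integrating along segments shows that $\Psi_t$ multiplies every distance by at least $1-100\eta$.

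Two agents at distance at least $2+\delta/2$ are therefore sent to distance at least $(1-\delta/10)(2+\delta/2)\ge2$. If agents $i$ and $j$ are closer than that, then $\theta_i=\theta_j=1$, and both of their terms have identity derivative along the segment between them. Their distance is at least $1$, and it is multiplied by at least $3-100\eta\ge2$. Hence $\tilde\alpha$ is conflict-free.

Differentiating gives, for almost all $t$,
$$
\|\dot{\tilde\alpha}_i\|\le C(\delta)\sum_{j:\ \|\alpha_j-\alpha_i\|\le\Lambda}\|\dot\alpha_j\|.
$$
Each such sum has at most $C\Lambda^2$ terms, and each $j$ occurs in at most $C\Lambda^2$ sums. So $\sum_iJ(\tilde\alpha_i)\le C(\delta)\sum_iJ(\alpha_i)$, and Proposition 5.2 completes the proof. $\square$

**6. Conclusions and future directions.** In an obstacle-free plane, with unrestricted speeds and turns, spacing at the two ends of an encounter is enough to control the cost of conflict avoidance for any number of agents. A spacing $\lambda>2$ gives every agent a bounded energy ratio, and this ratio tends to $1$ as $\lambda$ grows. For equal priorities, any $\lambda>1$ gives a bounded ratio for the total energy.

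Several questions remain open. We have not settled Theorem 2.1 at $\lambda=2$. For large $\lambda$, the best value of $\kappa(\lambda)-1$ lies between $\lambda^{-2}$ and $C\lambda^{-1/56}$. We have not tried to optimize the exponent, and the constants are far too large for operational use. Our guarantees concern the whole energy, and they do not approximate the excess $J_\mu^*-\sum_i\mu_id_i^2$ within a constant factor. Finally, it would be useful to treat limits on speed and acceleration. Proposition 2.4 shows that speed limits proportional to the trip lengths require further hypotheses on the encounter.

**Appendix A. Failure of Theorem 2.3 for $\lambda=1$.** Let $R=1$, and consider the triangular lattice generated by unit vectors $e_1,e_2,e_3$ with $e_1+e_2+e_3=0$. Place an agent at each lattice point within distance $m$ of the origin. The agents at $0$ and $e_1$ exchange places, and all the others have $b_i=a_i$. Then $\sum_id_i^2=2$. Suppose that for every $m$ there is a conflict-free maneuver of total energy at most $E$.

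The paths are uniformly Hölder continuous. A diagonal subsequence therefore converges to a conflict-free motion $x+u_x(t)$ of the whole lattice. By Fatou's lemma,
$$
\sum_x\|u_x(t)-u_x(s)\|^2\le E|t-s|.
$$
So $u(t)$ is a continuous path in $\ell^2$, with $u(0)=0$ and $u(1)\ne0$.

For $e\in\{e_1,e_2,e_3\}$, put $D_eu_x=u_{x+e}-u_x$, and let
$$
G(t)=\sum_{e,x}\|D_eu_x(t)\|^2.
$$
Then $G$ is continuous, $G(0)=0$, and $G(1)>0$.

The separation constraint says that $g_{e,x}=2e\cdot D_eu_x+\|D_eu_x\|^2\ge0$. The first term telescopes along lattice lines, so $\sum g_{e,x}=G$. It follows that $\sum|e\cdot D_eu_x|\le G$, and hence
$$
\sum_{e,x}(e\cdot D_eu_x)^2\le G^2. \tag{A.1}
$$

On the other hand, the discrete Korn inequality
$$
G\le C\sum_{e,x}(e\cdot D_eu_x)^2 \tag{A.2}
$$
holds. To see this, put $\omega_e=|\exp(\mathrm i\,e\cdot\xi)-1|$. Each of these three numbers is at most the sum of the other two, so the second largest is at least half the largest. Any two of the vectors $e$ span the plane. Hence $\sum_e\omega_e^2\|v\|^2\le C\sum_e\omega_e^2|e\cdot v|^2$ for all $v\in\mathbb C^2$, and (A.2) follows from Plancherel's theorem.

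By (A.1) and (A.2), at each time either $G=0$ or $G\ge1/C$. This contradicts the continuity of $G$. $\square$
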